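# When Does the Nonanticipative Rate Distortion Function Equal the Classical One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information Nonanticipative Rate Distortion Function (NRDF) equals the classical RDF for memoryless sources. We ask which other sources have zero Rate Loss (RL). We consider bounded distortion functions and stationary sources on abstract alphabets that satisfy a finite energy condition and a weak mixing condition. For these, the RL vanishes at a given slope if and only if a memoryless test channel is optimal at that slope. Under a uniform mixing condition, the RL is at least a constant times the square of the gain due to memory, and the exponent two is optimal. We apply the results to finite alphabets with Hamming distortion, and we prove the same characterization for vector Gaussian sources with continuous positive definite spectrum under squared error.

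## I. Introduction

The NRDF $R^{na}(D)$ [1], [2] of a stationary source satisfies
$$R(D)\le R^{na}(D)\le R_1(D),\tag{1}$$
where $R$ is the classical RDF [3] and $R_1$ is the RDF of one source letter. Stavrou, Kourtellaris and Charalambous [1] use $R^{na}$ as an upper bound on $R$, and they use $R^{na}-R$ to measure the RL of causal codes [4]. They note that the bound is exact for memoryless sources. Can it also be exact for a source whose memory helps compression, that is, when $R<R_1$?

Positivity of the RL has been established through examples. It follows from [1] and Gray's formula [5] for the Binary Symmetric Markov Source (BSMS($p$)) below the critical distortion. Gauss-Markov sources are treated in [6], [7], and a causality gap for sequential codes is constructed in [8]. Upper bounds on the RL of stationary Gaussian sources appear in [7], [9], and an upper bound on $R_1-R$ appears in [10]. We know of no earlier characterization of zero RL for a general class of sources.

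We obtain the following results.

**(R1)** For bounded distortion, and weakly dependent sources with finite energy, the first inequality in (1) is tight at a given slope only if the second one is too (Theorem 1). Thus causality is free only where memory is useless.

**(R2)** For bounded distortion and uniformly mixing sources, the RL is at least an explicit constant times the squared memory gain (Theorem 2). The square cannot be improved (Theorem 3).

**(R3)** For finite alphabet sources as in (R1) with Hamming distortion, the distortions with zero RL form a possibly empty interval ending at $D_{\max}$. It is empty for binary sources that are not IID, but it can be nonempty for ternary Markov sources (Section IV-A).

**(R4)** The characterization in (R1) also holds under squared error for vector Gaussian sources with continuous positive definite spectrum (Theorem 5).

The proofs rest on a reciprocity. An optimal noncausal reproduction distribution is an exponential tilt, so the influence of $X_t$ on $Y_u$ is tied to the influence of $X_u$ on $Y_t$. Nonanticipation removes one of these, and hence both. This parallels the familiar fact that a gradient map with triangular Jacobian acts coordinatewise. The difficulty is that zero RL gives optimality only up to $o(n)$, so the reciprocity must be made stable.

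## II. Rate Loss on Abstract Spaces

**Notation.** The alphabets $\mathcal X,\mathcal Y$ are Polish spaces. We write $x^n=(x_1,\dots,x_n)$ and $x_u^n=(x_u,\dots,x_n)$. Logarithms are natural, $\mathbb D$ is relative entropy, and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Except in Section IV-B, the distortion function $\rho$ is measurable with values in $[0,\rho_{\max}]$. For $s>0$ put
$$M=e^{s\rho_{\max}},\qquad \kappa(x,y)=e^{-s\rho(x,y)}\in[1/M,1].$$

**Source Distribution.** The source $\{X_t:t\in\mathbb Z\}$ is stationary, with law $\mathbf P$ and one-letter marginal $\pi$. The block $X^n$ is encoded.

**Reproduction Distribution.** A kernel $Q(dy^n|x^n)$ is *nonanticipative* if $Q=\otimes_{t=1}^n q_t(dy_t|y^{t-1},x^t)$.

Let $R_n(D)$ be the infimum of $I(X^n;Y^n)$ over kernels with average per-letter distortion at most $D$. Let $L_n(s)$ be the infimum, over all kernels, of the cost
$$J=I(X^n;Y^n)+s\sum_{t=1}^n\mathbb E\rho(X_t,Y_t).$$
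Define $R_n^{na}$ and $L_n^{na}$ in the same way using only nonanticipative kernels. All four sequences are subadditive. After division by $n$ they therefore converge to their infima, denoted by $R,L,R^{na},L^{na}$.

Consequently $L(s)=\inf_D\{R(D)+sD\}$, and likewise for $L^{na}$ and $L_1$. Also $0\le L\le L^{na}\le L_1\le\log M$.

**Definition 1.** The *RL at slope $-s$* is $L^{na}(s)-L(s)$. The *memory gain at slope $-s$* is $L_1(s)-L(s)$.

Both are vertical distances between parallel supporting lines. If $R$ has a supporting line of slope $-s$ at $D$, then
$$R^{na}(D)-R(D)\ge L^{na}(s)-L(s).\tag{2}$$

**Tilted Distributions.** We recall some standard facts [3], [11], [12]. For a probability measure $b$ on $\mathcal Y^n$ let
$$Z_b(x^n)=\int\prod_t\kappa(x_t,y_t)\,b(dy^n),\qquad G_b(dy^n|x^n)=\frac{\prod_t\kappa(x_t,y_t)}{Z_b(x^n)}\,b(dy^n).$$
The cost of $G_b$ is at most $-\mathbb E\log Z_b(X^n)$. A kernel $Q$ with output law $\nu$ has cost
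$$J=-\mathbb E\log Z_\nu(X^n)+\mathbb E\,\mathbb D\big(Q(\cdot|X^n)\,\|\,G_\nu(\cdot|X^n)\big).\tag{3}$$
Hence $L_n=\inf_b\{-\mathbb E\log Z_b(X^n)\}$. In particular,
$$L_1=\inf_\beta\Phi(\beta),\qquad \Phi(\beta)=-\int\log Z_\beta\,d\pi,$$
where $\beta$ ranges over probability measures on $\mathcal Y$. For finite alphabets, $b$ is a minimizer if and only if
$$\mathbb E\Big[\prod_t\kappa(X_t,y_t)\big/Z_b(X^n)\Big]\le1\quad\text{for all }y^n,\tag{4}$$
and then equality holds on the support of $b$.

Write $b=\otimes_t b_t(dy_t|y^{t-1})$ and
$$Z(x_u^n|y^{u-1})=\int\prod_{t\ge u}\kappa(x_t,y_t)\,b(dy_u^n|y^{u-1}),$$
with $Z=1$ for an empty string. The successive conditionals of $G_b$ are
$$g_u(dy_u|y^{u-1},x_u^n)=\frac{\kappa(x_u,y_u)\,Z(x_{u+1}^n|y^u)}{Z(x_u^n|y^{u-1})}\,b_u(dy_u|y^{u-1}).\tag{5}$$
For nonanticipative $Q$ and $b=\nu$, put
$$e_u(x^n)=\int\big\|q_u(\cdot|y^{u-1},x^u)-g_u(\cdot|y^{u-1},x_u^n)\big\|^2\,Q(dy^{u-1}|x^{u-1}).$$
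By (3), the chain rule and Pinsker's inequality,
$$\sum_{u=1}^n\mathbb E\,e_u(X^n)\le\tfrac12(J-L_n).\tag{6}$$

## III. Zero Rate Loss and Its Stability

We first prove two lemmas about nearly optimal reproductions. The first is an approximate form of (4).

**Lemma 1.** Let $Y^n$ and $Y'^n$ be functions of a random element $T$. Put
$$J=I(X^n;T)+s\sum_t\mathbb E\rho(X_t,Y_t),\qquad W_t=\frac{\kappa(X_t,Y_t')}{\kappa(X_t,Y_t)}.$$
Then $\sum_t(\mathbb EW_t-1)\le2M\sqrt{n(J-L_n)}$.

*Proof.* Call the left side $S$, and assume $S>0$. For $\eta\in[0,\frac12]$, let $b$ be the law obtained from $Y^n$ by replacing each $Y_t$ with $Y_t'$, independently with probability $\eta$. Then
$$Z_b(x^n)=\mathbb E\prod_t\big[(1-\eta)\kappa(x_t,Y_t)+\eta\kappa(x_t,Y_t')\big].$$
Apply the Donsker-Varadhan inequality to the conditional and unconditional laws of $T$, and use $\log(1+a)\ge a-a^2$ for $a\ge-\frac12$. This gives
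$$L_n\le-\mathbb E\log Z_b(X^n)\le J-\sum_t\mathbb E\log\big(1+\eta(W_t-1)\big)\le J-\eta S+n\eta^2M^2.$$
Take $\eta=S/(2nM^2)\le\frac12$. ∎

The second lemma is the stable reciprocity. It allows side information $U$, jointly distributed with $X^n$. Its setting is as follows.

- Given $(U,X^n)$, the letters $Y_t$ are generated by kernels $q_t(\cdot|U,Y^{t-1},X^t)$. We put $J=I(X^n;U,Y^n)+s\sum_t\mathbb E\rho(X_t,Y_t)$.
- The measure $b=b(\cdot|U)$ on $\mathcal Y^n$ is arbitrary, with $Z$ and $g_u$ as in (5).
- For $0\le u<t$, the law of $X_t$ given $(U,X^u)$ has a density $1+f_{u,t}$ with respect to $\pi$.

Let $\tilde X^n$ and $X'^n$ be copies of $X^n$, independent of each other and of $(U,X^n,Y^n)$. Write $\tilde X_u^n[t{:}x]$ for $\tilde X_u^n$ with the letter at time $t$ replaced by $x$. Define
$$\tau_u=\big\|q_u-g_u(\cdot|Y^{u-1},X_u,\tilde X_{u+1}^n)\big\|,\qquad \tau_{u,t}=\big\|q_u-g_u(\cdot|Y^{u-1},X_u,\tilde X_{u+1}^n[t{:}X_t'])\big\|,$$
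where $q_u=q_u(\cdot|U,Y^{u-1},X^u)$, and let $F_{u,t}=|f_{u,t}(X_t')|$. Finally, define random probability measures
$$\beta_t(dy)\propto Z(\tilde X_{t+1}^n|Y^{t-1},y)\,b_t(dy|Y^{t-1}).$$
By (5),
$$g_t(\cdot|Y^{t-1},x,\tilde X_{t+1}^n)=G_{\beta_t}(\cdot|x).\tag{7}$$

**Lemma 2.** In this setting,
$$\sum_{t=1}^n\mathbb E\Phi(\beta_t)\le J+2M\sqrt{n(J-L_n)}+M\sum_{t=1}^n\mathbb EF_{0,t}+\mathcal E,$$
where
$$\mathcal E=M\sum_{t=1}^n\mathbb E\tau_t+5M^4\sum_{1\le u<t\le n}\mathbb E\big[F_{u,t}(\tau_u+\tau_{u,t})\big].$$

*Proof.* Let $\zeta_t=Z_{\beta_t}$, so that $\mathbb E\Phi(\beta_t)=-\mathbb E\log\zeta_t(X_t')$.

*Step 1: the cost controls $-\sum_t\mathbb E\log\zeta_t(X_t)$.* Put
$$c_t(y)=\mathbb E\big[\kappa(X_t,y)/\zeta_t(X_t)\,\big|\,U,Y^{t-1},\tilde X^n\big].$$
The variational lower bound on mutual information, and the independence of $\tilde X^n$, give
$$I(X_t;Y_t|U,Y^{t-1})\ge\mathbb E\log\frac{\kappa(X_t,Y_t)}{\zeta_t(X_t)\,c_t(Y_t)}.$$
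The left sides sum to at most $I(X^n;U,Y^n)$. Since $\log c\le c-1$,
$$-\sum_t\mathbb E\log\zeta_t(X_t)\le J+\sum_t\big(\mathbb Ec_t(Y_t)-1\big).$$

Using independent randomness $V_t$, draw $Y_t'$ from the law of $Y_t$ given $(U,Y^{t-1})$. Then
$$\mathbb Ec_t(Y_t)=\mathbb Ec_t(Y_t')=\mathbb E\big[\kappa(X_t,Y_t')/\zeta_t(X_t)\big].$$
The function $1/\kappa(X_t,\cdot)$ takes values in $[1,M]$, and its integral against $G_{\beta_t}(\cdot|X_t)$ is $1/\zeta_t(X_t)$. By (7), its integral against $q_t$ is at least $1/\zeta_t(X_t)-M\tau_t$. Hence $\mathbb Ec_t(Y_t)\le\mathbb EW_t+M\,\mathbb E\tau_t$. Lemma 1 with $T=(U,Y^n,V^n)$ now yields
$$-\sum_t\mathbb E\log\zeta_t(X_t)\le J+2M\sqrt{n(J-L_n)}+M\sum_t\mathbb E\tau_t.\tag{8}$$

*Step 2: replacing $X_t$ by $X_t'$.* Fix $t$. For $0\le u<t$ let
$$h_u(x)=\log\frac{Z(\tilde X_{u+1}^n[t{:}x]\,|\,Y^u)}{Z(\tilde X_{u+1}^n|Y^u)},\qquad A_u=\mathbb E\big[h_u(X_t)-h_u(X_t')\big].$$
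Changing one source letter changes $Z$ by a factor of at most $M$, so $|h_u|\le\log M$. Since $h_{t-1}(x)=\log\zeta_t(x)-\log\zeta_t(\tilde X_t)$,
$$\mathbb E\Phi(\beta_t)=-\mathbb E\log\zeta_t(X_t)+A_{t-1}.\tag{9}$$

By nonanticipation, the law of $X_t$ given $(U,X^u,Y^u,\tilde X^n)$ is $(1+f_{u,t})\pi$. Therefore $|A_0|\le M\,\mathbb EF_{0,t}$, and for $u\ge1$,
$$|A_u-A_{u-1}|\le\mathbb E\big[F_{u,t}\,|h_u(X_t')-h_{u-1}(X_t')|\big].\tag{10}$$

Condition on $(U,X^u,Y^{u-1},\tilde X^n,X_t')$. Then $F_{u,t}$ is fixed and $Y_u$ has law $q_u$. Let $g,g',\tilde g$ be the measure $g_u(\cdot|Y^{u-1},\cdot)$ evaluated, respectively, at the strings
$$(X_u,\tilde X_{u+1}^n),\qquad(X_u,\tilde X_{u+1}^n[t{:}X_t']),\qquad\tilde X_u^n.$$
Put $r=dg'/dg$. By (5), $r(y)$ is proportional to the value of $e^{h_u(X_t')}$ at $Y_u=y$, and the $\tilde g$-average of that value is $e^{h_{u-1}(X_t')}$. Thus
$$h_u(X_t')-h_{u-1}(X_t')=\log r(Y_u)-\log\int r\,d\tilde g.\tag{11}$$
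This is the reciprocity. The left side is the effect of $Y_u$ on the tilt at time $t$, while $r$ is the effect of the source letter at time $t$ on $Y_u$.

From (5) we have $M^{-2}\le r\le M^2$ and $d\tilde g/dg\le M^2$. Moreover,
$$\int|r-1|\,dg=2\|g-g'\|\le2\sigma,\qquad\sigma=\tau_u+\tau_{u,t}.$$
Since $|\log a|\le M^2|a-1|$ for $a\ge M^{-2}$,
$$\int|\log r|\,dq_u\le2M^2\sigma+2\tau_u\log M,\qquad\Big|\log\int r\,d\tilde g\Big|\le2M^4\sigma.$$
So the conditional mean of the absolute value of (11) is at most $5M^4\sigma$. Insert this in (10), sum over $u$ and $t$, and combine with (8) and (9). ∎

**Theorem 1 (Zero RL).** Let $\rho$ be bounded, and suppose:

**(A1)** $I(X_1;X_{\le0})<\infty$, and $I(X_k;X_{\le0})\to0$ as $k\to\infty$;

**(A2)** the law of $X_0$ given all other letters is almost surely equivalent to $\pi$.

Then for every $s>0$,
$$L^{na}(s)=L(s)\iff L_1(s)=L(s).$$

Further, let $R_1$ be finite near $D$, and let $R$ have a supporting line of slope $-s$ at $D$. Assume one of the following:

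(i) this line touches $R$ only at $D$;

(ii) the alphabets are finite, $\pi$ has full support, and the columns $\kappa(\cdot,y)$ are linearly independent.

Then $R^{na}(D)=R(D)$ if and only if $R_1(D)=R(D)$.

Condition (A2) is the *finite energy* condition of percolation theory [13]. For finite alphabets it says that no context rules out a letter.

*Proof.* The implications from right to left follow from (1). Suppose $L^{na}=L$. Fix $m$, let $n=Nm$ with $N\to\infty$, and choose nonanticipative kernels whose costs satisfy $J_n/n\to L$. Let $\nu$ be the output law. By (6),
$$\frac1n\sum_{i=1}^n\mathbb E\sqrt{e_i(X^n)}\to0.\tag{12}$$

*Localization.* For $0\le j<N$ consider the block $B=\{jm+1,\dots,jm+m\}$. Draw $\hat X$ from the law of $X_{>jm+m}$ given $X_{\le jm}$, conditionally independently of everything else. Apply Lemma 2, with length $m$, to $(X_B,Y_B)$ with
$$U=(X_{\le jm},Y^{jm},\hat X),\qquad b(dy_B|U)\propto Z_\nu(\hat X_{jm+m+1}^n|Y^{jm},y_B)\,\nu(dy_B|Y^{jm}).$$
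The densities $f_{u,t}$ exist by (A1), and they depend only on $X_{\le jm+u}$. The kernels (5) of this $b$ are the kernels $g_{jm+u}$ of $\nu$, with the source after the block set to $\hat X$.

*The term $\mathcal E$.* Each expectation in $\mathcal E$ is at most the integral of $\sqrt{e_{jm+u}}$ against a finite measure on $\mathcal X^{\mathbb Z}$. This measure is the law of a spliced sequence, possibly weighted by $F_{u,t}$. The sequence consists of $X_{\le jm+u}$, then letters of $\tilde X$ and $X'$ up to the end of the block, and then $\hat X$. After a shift by $jm$, the measure depends on neither $j$ nor $n$.

Equivalence of measures passes to marginals, so repeated use of (A2) shows that $\mathbf P$ is equivalent to $\mathbf P_{B^c}\otimes\pi^{\otimes B}$. The spliced sequence has law $\mathbf P_{B^c}$ outside $B$. Its conditional law inside $B$ is absolutely continuous with respect to $\pi^{\otimes B}$. Hence each of these finitely many measures is absolutely continuous with respect to $\mathbf P$.

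The average over $j$ of the shifted functions $\sqrt{e_{jm+u}}$ is bounded by one, and it tends to zero in $L^1(\mathbf P)$ by (12). Therefore the average of $\mathcal E$ over $j$ tends to zero.

*The other terms.* Pinsker's inequality gives $\mathbb EF_{0,t}\le\sqrt{2I(X_t;X_{\le0})}$. By (A1),
$$I_m:=I(X^m;X_{\le0})=\sum_{t=1}^m\big[I(X_1;X_{\le0})-I(X_t;X^{t-1})\big]=o(m).$$
We have
$$I(X_B;U,Y_B)=I_m+I(X_B;Y_B|X_{\le jm},Y^{jm}).$$
By the chain rule in $Y$, the last terms sum over $j$ to at most $I(X^n;Y^n)$. The average block cost is thus at most $I_m+J_n/N$, which tends to $I_m+mL$. Using $L_m\ge mL$ and concavity of the square root, we obtain
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\Phi(\beta_i)\le L+\frac{I_m}m+2M\sqrt{\frac{I_m}m}+\frac Mm\sum_{t=1}^m\sqrt{2I(X_t;X_{\le0})}.\tag{13}$$
The right side tends to $L$ as $m\to\infty$. Since $\Phi\ge L_1$, it follows that $L_1=L$.

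*Fixed distortion.* Suppose $R^{na}(D)=R(D)$. By (2) and the first part, $L_1=L$.

In case (i), a minimizing sequence of $R_1(D')+sD'$ also minimizes the convex function $R(D')+sD'$, so it converges to $D$. Continuity of $R_1$ at $D$ gives $R_1(D)=R(D)$.

In case (ii), run the argument above with kernels of distortion at most $D$ and rate tending to $R(D)$. Their distortions tend to $D$, because $J_n/n\ge L$. The function $\Phi$ is continuous and strictly convex, with a unique minimizer $\beta^*$. By (13), the average of $\mathbb E\|\beta_i-\beta^*\|$ tends to zero as $n\to\infty$ and then $m\to\infty$. The average of $\mathbb E\tau_i$ also tends to zero. By (7), the channel $G_{\beta^*}$ therefore has distortion $D$. Its cost is $L_1=R(D)+sD$, so its rate is $R(D)$. ∎

**Remark 1.** Neither (A2) nor the decay in (A1) can be dropped. Let $\{B_t\}$ be IID fair bits, and let
$$\ell(s)=-\log\frac{1+e^{-s}}2$$
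be their optimal cost under Hamming distortion.

- The source $X_t=(B_t,B_{t-1})$, with the sum of two Hamming distortions, satisfies (A1). It has $L=L^{na}=\ell(2s)<2\ell(s)=L_1$.
- The source $X_t=B_0\oplus N_t$, with $N_t$ IID Bernoulli($\frac14$), satisfies (A2). Here $L$ and $L^{na}$ both equal the optimal cost for $\{N_t\}$, which is less than $L_1=\ell(s)$.

Next we give a quantitative version. Let $\chi_k^2$ be the $\chi^2$-divergence of the joint law of $(X_k,X_{\le0})$ from the product of its marginals.

**Theorem 2 (Quadratic lower bound).** Let $\rho$ be bounded, and suppose:

**(B1)** for some $\gamma\in(0,1]$, the density of $\mathbf P$ with respect to $\mathbf P_{\le0}\otimes\mathbf P_{\ge1}$ exists and lies in $[\gamma,1/\gamma]$;

**(B2)** $\chi=\sum_{k\ge1}\chi_k<\infty$.

Then for every $s>0$,
$$L^{na}(s)-L(s)\ \ge\ \frac{\gamma^4\,\big(L_1(s)-L(s)\big)^2}{16\,M^8\,(1+2\chi)^2}.\tag{14}$$
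By (2), the same bound holds for $R^{na}(D)-R(D)$ wherever $R$ has slope $-s$.

*Proof.* Take a nonanticipative kernel with finite cost $J$, and put $\Delta=J-L_n$. Apply Lemma 2 with $U$ constant and $b=\nu$. Then $F_{0,t}=0$, and $\mathbb EF_{u,t}^2\le\chi_{t-u}^2$ by data processing.

By (B1), the law of $(X^u,\tilde X_{u+1}^n)$ is at most $\gamma^{-1}\mathbf P_{[1,n]}$. The law of $(X^u,\tilde X_{u+1}^n[t{:}X_t'])$ is at most
$$\gamma^{-1}\,\mathbf P_{[1,u]}\otimes\mathbf P_{[u+1,t-1]}\otimes\pi\otimes\mathbf P_{[t+1,n]}\le\gamma^{-4}\,\mathbf P_{[1,n]}.$$
Hence $\mathbb E\tau_u^2$ and $\mathbb E\tau_{u,t}^2$ are at most $\gamma^{-4}\mathbb Ee_u(X^n)$. The Cauchy-Schwarz inequality and (6) give
$$\mathcal E\le\gamma^{-2}(M+10M^4\chi)\sqrt{n\Delta/2}.$$

Now use $\Phi\ge L_1$, let $J\downarrow L_n^{na}$, divide by $n$, and let $n\to\infty$. With $\epsilon=L^{na}-L$,
$$L_1-L^{na}\le\Big(2M+\frac{M+10M^4\chi}{\sqrt2\,\gamma^2}\Big)\sqrt\epsilon.$$
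Since $\epsilon\le\log M$, we also have $\epsilon\le M\sqrt\epsilon$. Adding the two bounds gives $L_1-L\le4M^4\gamma^{-2}(1+2\chi)\sqrt\epsilon$. ∎

**Remark 2.** Conditions (B1) and (B2) imply (A1) and (A2). They hold for every finite Markov chain with positive transition probabilities. By data processing, they also hold when such a chain is observed through an arbitrary memoryless channel.

**Theorem 3 (The exponent is optimal).** There are a four-state Markov source with positive transition probabilities, and distortion functions $\rho_r\le2$ for $0<r\le1$, such that at $s=1$,
$$L^{na}-L\le\tfrac3{32}r^2,\qquad L_1-L=\frac{e-1}{4(e+1)}\,r+O(r^2).$$

*Proof.* Let $X_t=(B_t,B_{t-1}\oplus N_t)$, with independent sequences $B$ and $N$ as in Remark 1. This is a Markov chain with transition probabilities $\frac38$ and $\frac18$. Let $\rho_r$ be Hamming distortion on the first component plus $r$ times Hamming distortion on the second. The two components of $X_t$ are independent fair bits, so $L_1=\ell(1)+\ell(r)$.

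Pass each $B_t$ through the optimal memoryless channel for the parameter $1+r/2$. Call the output $V_t$, and reproduce $Y_t=(V_t,V_{t-1})$. If the crossover probability is $d$, the distortion is $d+r(\frac14+\frac d2)$. Hence
$$L^{na}\le\ell(1+r/2)+r/4.$$

For the classical problem, regroup the source into the IID pairs $(B_t,B_t\oplus N_{t+1})$. This affects only boundary terms. For one pair, take $b$ uniform on $\{00,11\}$. The left side of (4) equals $1$ at $00$ and $11$. At $01$ and $10$ it equals
$$\frac{3\xi}4+\frac1{4\xi},\qquad\xi=\frac{e^{-1}+e^{-r}}{1+e^{-1-r}}\in[\tfrac13,1],$$
which is at most $1$. So $b$ is optimal, and
$$L=\tfrac34\ell(1+r)+\tfrac14\ell(1-r)+r/4.$$
Both claims now follow from Taylor's formula, since $|\ell''|\le\frac14$, $\ell'(0)=\frac12$ and $\ell'(1)=1/(1+e)$. ∎

## IV. Examples

### A. Hamming Distortion: The Region of Zero Rate Loss

Let $\mathcal X=\mathcal Y$ be finite, let $\pi$ have full support, and let $D_{\max}=1-\max_x\pi(x)$.

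We use Erokhin's single-letter solution [14]. For $\theta$ between $0$ and the second largest value of $\pi$, put
$$m_\theta(x)=\min\{\pi(x),\theta\},\qquad S_\theta=\sum_xm_\theta(x),\qquad D_\theta=S_\theta-\theta.$$
As $\theta$ grows, $D_\theta$ increases continuously from $0$ to $D_{\max}$. At $D_\theta$ the function $R_1$ has derivative $-s$, where $e^{-s}=\theta/(1-D_\theta)$. The optimal output law is $\beta^*=(\pi-m_\theta)/(1-S_\theta)$, and
$$w_y^\theta(x):=\frac{\kappa(x,y)}{Z_{\beta^*}(x)}=\frac{\theta+(1-S_\theta)\mathbf 1\{x=y\}}{\max\{\pi(x),\theta\}}.$$

**Theorem 4.** Under (A1) and (A2), $R^{na}(D_\theta)=R(D_\theta)$ if and only if
$$\mathbb E\prod_{t=1}^nw^\theta_{y_t}(X_t)\le1\quad\text{for all }n\text{ and all }y^n.\tag{15}$$
If the source is not IID, the set of $D\in(0,D_{\max})$ with zero RL is either empty or an interval $[D_0,D_{\max})$, with
$$D_0\ge(|\mathcal X|-1)\min_x\pi(x).$$

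*Proof.* We first check that $R(D)>0$ for $D<D_{\max}$. Split time into blocks $B$ of length $m$, as before. For each $i\in B$,
$$I(X_B;Y^n|X^{jm})\ge I(X_i;Y_i)-I(X_i;X^{jm}).$$
Averaging over $i$ and summing over blocks gives
$$mR(D)\ge R_1(D)-\frac1m\sum_{t\le m}I(X_t;X_{\le0}),$$
which is positive for large $m$. So every supporting line of $R$ at $D$ has negative slope.

The matrix $\kappa$ is invertible. By Theorem 1(ii), zero RL at $D_\theta$ is equivalent to $R(D_\theta)=R_1(D_\theta)$. Since $R\le R_1$ and $R_1$ is differentiable, this is equivalent to $L=L_1$ at the corresponding $s$. That in turn says that $(\beta^*)^{\otimes n}$ is optimal for every $n$, which is (15) by (4).

The next step adapts the successive refinement of [15] so that it covers unused letters too. For $\theta<\theta'$ and $y\in\mathcal Y$, define the probability vector
$$a=\frac{m_{\theta'}-m_\theta+(1-S_{\theta'})\delta_y}{1-S_\theta}.$$
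We have
$$\pi w_y^\theta=m_\theta+(1-S_\theta)\frac{m_\theta(y)}\theta\,\delta_y.$$
Also $m_\theta=\theta$ wherever $m_{\theta'}>m_\theta$, and $m_\theta(y)/\theta\ge m_{\theta'}(y)/\theta'$. It follows that $w_y^{\theta'}\le\sum_va(v)w_v^\theta$ pointwise. Hence (15) at $\theta$ implies (15) at $\theta'$. Since (15) is a closed condition in $\theta$, the set has the stated form.

Finally, suppose $D_\theta<(|\mathcal X|-1)\min\pi$, so that $\beta^*$ has full support. Then (15) forces equality for every $y^n$. By invertibility, these linear equations determine the law of $X^n$. They are satisfied by $\pi^{\otimes n}$, so the source is IID. ∎

**Corollary 1.** Suppose (A1) and (A2) hold, and the source is binary or has a uniform marginal. If its RL under Hamming distortion vanishes at one $D\in(0,D_{\max})$, then the source is IID.

*Proof.* In both cases $(|\mathcal X|-1)\min\pi=D_{\max}$. ∎

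**RL of the BSMS($p$).** For $p\notin\{0,\frac12,1\}$, the upper bound on $R(D)$ given by the NRDF in [1] is strict for every $0<D<\frac12$. This includes the region beyond Gray's critical distortion. The RL also stays positive when the BSMS($p$) is observed through a binary symmetric channel with crossover probability other than $\frac12$.

**A Markov Source with Zero RL.** Let $\{E_t\}$ be a stationary binary Markov chain with
$$\Pr(E_{t+1}=1|E_t=1)=\tfrac14,\qquad\Pr(E_{t+1}=1|E_t=0)=\tfrac1{12}.$$
Let $X_t=*$ if $E_t=1$, and let $X_t$ be a fresh fair bit otherwise. This ternary Markov source has positive transition probabilities and is not IID. It has $\pi=(\frac9{20},\frac9{20},\frac1{10})$ and $D_{\max}=0.55$.

For $\theta\in[\frac3{10},\frac9{20})$ we have $D_\theta=\theta+\frac1{10}$. Put $v=20\theta/9\in[\frac23,1)$. For $y\in\{0,1\}$, the mean of $w_y^\theta(X_t)$ given $E_t$ is $1$. The variable $w_*^\theta(X_t)$ equals $v$ if $E_t=0$, and $2/v-1$ if $E_t=1$. Its mean given the past is therefore at most
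$$\tfrac34v+\tfrac14(2/v-1)\le1.$$
Successive conditioning gives (15). Thus the RL of this source is zero for $0.4\le D<0.55$, while Theorem 4 shows that it is positive for $0<D<0.2$.

### B. Vector Gaussian Sources

Squared error is unbounded, so Theorem 1 does not apply. For Gaussian sources the reciprocity becomes the symmetry of a matrix, and a direct proof is available.

Let $X_t\in\mathbb R^p$ be stationary, zero mean and Gaussian, with continuous positive definite spectral density $S(\omega)$. This covers the partially observed Gauss-Markov model of [1] in its stationary regime, when the state matrix is stable and the observation noise is nondegenerate. For $0<D<\mathbb E|X_0|^2$, let $\theta$ be the water level, defined by
$$D=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\min\{S(\omega),\theta\}\,d\omega.$$
Here and below, functions of a matrix act on its eigenvalues.

**Theorem 5.** For such a source under squared error, the following are equivalent:

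(a) $R^{na}(D)=R(D)$;

(b) the matrix $\max\{S(\omega),\theta\}$ does not depend on $\omega$;

(c) $R_1(D)=R(D)$.

*Proof.* By (1), (c) implies (a).

Under (b), there is a fixed orthogonal decomposition $S(\omega)=S_1\oplus S_2(\omega)$, with $S_1\succ\theta I$ constant and $S_2(\omega)\preceq\theta I$. Reverse water-filling at level $\theta$ then gives the same rate and distortion for $S$ as for its average. This is (c).

Assume (a), and put $s=1/(2\theta)$. There are nonanticipative reproductions with $J-L_n=o(n)$. Let $\Sigma$ be the covariance of $X=X^n$. Its eigenvalues lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put $\hat X=\mathbb E[X|Y]$ and $\Gamma=\operatorname{Cov}(X-\hat X)\preceq\Sigma$. The maximum entropy bound gives
$$2J\ge\log\det\Sigma-\log\det\Gamma+\big(\operatorname{tr}\Gamma+\mathbb E|Y-\hat X|^2\big)/\theta.$$

On $0\prec\Gamma\preceq\Sigma$, the function $\log\det\Sigma-\log\det\Gamma+\operatorname{tr}\Gamma/\theta$ is $\lambda_+^{-2}$-strongly convex in the Frobenius norm. Its minimum is $2L_n$, attained at $\min\{\Sigma,\theta\}$. Hence
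$$\|\Gamma-\min\{\Sigma,\theta\}\|_F^2=o(n),\qquad\mathbb E|Y-\hat X|^2=o(n).$$

Consider the regression matrix
$$K=\mathbb E[YX^{T}]\Sigma^{-1}=I-\Gamma\Sigma^{-1}+\mathbb E[(Y-\hat X)X^{T}]\Sigma^{-1}.$$
The last term has squared Frobenius norm at most $\mathbb E|Y-\hat X|^2/\lambda_-$. Therefore $\|K-\varphi(\Sigma)\|_F^2=o(n)$, where $\varphi(\lambda)=1-\theta/\max\{\lambda,\theta\}$.

The matrix $\varphi(\Sigma)$ differs from the block Toeplitz matrix with symbol $\varphi(S(\omega))$ by $o(n)$ in squared Frobenius norm. Indeed, when $\varphi$ is a polynomial and $S$ is a trigonometric polynomial, the two differ in a bounded number of entries. The general case follows by uniform approximation.

Nonanticipation makes $K$ block lower triangular. So the Fourier coefficients of $\varphi(S(\omega))$ vanish at all nonzero indices of one sign. The symbol is Hermitian, so they vanish at indices of the other sign too. Thus $\varphi(S(\omega))$ is constant, which is (b). ∎
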